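# BEST-OF-n SELECTION CAN REPLACE CALIBRATION FOR SMOOTH COMPARISON LINKS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study numerical regret when a learner proposes n of K actions, compares them through a noisy judge, and delivers one. Utilities are adversarial and unobserved. The judge's inverse link is a fixed unknown member of a known family. Members share a common domain and have slopes in $[1/\Lambda,\Lambda]$ and third derivatives bounded by $\Lambda$.

For every such family, we identify an integer d that determines, to within four, the number of proposals needed to learn without numerical audits. If $n<d$, regret is linear for large enough K, even when comparison probabilities are revealed exactly. If $n\ge d+4$, regret is $O_\Lambda(\sqrt{KT\log K})$ with a label cap that depends only on $\Lambda$. With exact probabilities and $n\ge3$, sublinear regret for all K is possible if and only if $n\ge d$.

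We show that d is within a universal constant factor of the family's total sensitivity. For the class of all such links on a fixed domain, $d=\Theta(\log\Lambda)$. Finally, consider the cubic family that needs linearly many audits for square-root regret when payoff averages two proposals. Delivering the winner of three labels attains that regret with no audits.

## 1 Introduction

A judge that compares answers can be used to train a policy, and it can be used to choose which of several proposed answers is delivered. Anonymous (2026) analyzes the first use. Their learner receives the average utility of two proposals, so comparisons affect only later rounds. Without numerical scores, sublinear regret then requires one polynomial to invert every candidate link up to scale. Even a known Bradley–Terry link fails this test. For a one-parameter cubic family, square-root regret requires audits on a constant fraction of rounds.

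The strongest method in that paper's principal experiment uses the judge in the second way: it follows the current verdict and buys no audit. Selection does not by itself remove the ambiguity in the link. A learner can propose only a few of its actions, and which ones deserve a place depends on the numerical sizes of their wins. How many proposals make it unnecessary to know those sizes?

We answer this question for every regular link family, meaning one with a common domain and the derivative bounds stated in the abstract. The answer is a *list dimension* d, defined from the inverse links alone. Fewer than d proposals force linear regret once there are enough actions. With $d+4$ proposals and a fixed label cap, square-root regret is attainable for any number of actions. With exact comparison probabilities and at least three proposals, the threshold for sublinear regret is exactly d.

We then evaluate the threshold. Up to a universal constant factor, d equals

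$$\sigma=\sup_{(g_k),\,(\alpha_k)}\ \sum_k\ \sup_{v>0}\frac{\alpha_kg_k(v)}{\sum_l\alpha_lg_l(v)},$$

where the $g_k$ are inverse links from the family and the $\alpha_k$ are positive weights. This quantity is at most the linear dimension of the family. It is also at most logarithmic in the regularity constant $\Lambda$, even for infinite-dimensional families.

Our algorithm does not identify the link, which comparisons may leave undetermined. It keeps a working link for each action and moves that link toward the interpretation under which the action is most regretted. It then chooses proposals whose selection gain offsets the weighted regret under these interpretations. The main difficulty is that a fixed number of noisy labels gains very little on nearly tied actions. A selection rule with no first-order bias handles this case.

Earlier probing algorithms use the gain from selection to pay for learning from numerical feedback (Bhaskara et al., 2023; Di Gregorio et al., 2026; Guan, 2026). Here the gain pays for having no numerical feedback.

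## 2 Problem setup

**Proposals and numerical regret.** There are $K\ge2$ actions. In round t, the environment chooses $u_t\in[-1,1]^K$ as a function of the past, before the learner's current randomization. The learner chooses a *slate* $S_t$ of at most n actions, compares its members, and delivers $A_t\in S_t$. The regret is

$$R_T=\max_{k\in[K]}\sum_{t=1}^Tu_t(k)-\sum_{t=1}^Tu_t(A_t).$$

**Regular links.** Fix $b\in(0,1)$ and $\Lambda\ge2$. An inverse link is an odd $C^3$ function g on $[-b,b]$ with $g(b)=1$. It is *$\Lambda$-regular* if

$$1/\Lambda\le g'\le\Lambda,\qquad |g'''|\le\Lambda .$$

In particular, $b\ge1/\Lambda$. The learner knows a nonempty family $\mathcal F$ of $\Lambda$-regular inverse links. The true $g\in\mathcal F$ is unknown and fixed. Our upper bounds need only $g(b)\ge1$, so they also cover Bradley–Terry links whose temperature lies in a compact positive interval.

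**Comparisons and audits.** A label on the pair $(i,j)$ is a sign with conditional mean

$$v_{ij}=g^{-1}\big([u_t(i)-u_t(j)]/2\big).$$

Labels are conditionally independent. In each round the learner may adaptively request at most m labels in total, on pairs within the slate. We write $m=\infty$ when it instead observes every $v_{ij}$ within the slate.

After the comparisons, the learner may audit the round and see the slate's utilities. It may do so at most B times. Let $V_T(K,n,m,B)$ be the minimax value of $\mathbb ER_T$ over links in $\mathcal F$ and environments. None of our algorithms uses audits.

## 3 Calibration–selection trade-off

### 3.1 When selection suffices

Take finitely many links $g_1,\dots,g_q\in\mathcal F$, with repetition allowed, and weights $\alpha_k>0$. For $v\in(0,b]$, define a distribution on $[q]$ by

$$\pi_v(k)=\frac{\alpha_kg_k(v)}{\sum_l\alpha_lg_l(v)}.$$

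Thus $\pi_v(k)$ is link k's share of the total numerical value assigned to a win of strength v. A random set $S\subseteq[q]$ is a *cover* if

$$\mathbb P(S\cap U\ne\emptyset)\ge\pi_v(U)\qquad\text{for all }v\in(0,b]\text{ and }U\subseteq[q].\tag{3.1}$$

The *list dimension* $d(\mathcal F)$ is the least integer d such that every choice of links and weights has a cover with $|S|\le d$ almost surely.

**Theorem 3.1 (Classification with selection).** *Let $\mathcal F$ be a $\Lambda$-regular family and put $d=d(\mathcal F)$.*

*(a) If $n<d$, there are $K_0$ and $c>0$, depending only on $\mathcal F$ and n, such that for all $K\ge K_0$, all T and B, and all finite m,*

$$V_T(K,n,\infty,0)\ge cT,\qquad V_T(K,n,m,B)\ge\frac{c\,2^{-m}\,T}{B+1}.$$

*(b) If $n\ge d+4$, there are finite $m_\Lambda$ and $C_\Lambda$, depending only on $\Lambda$, such that for all K, T and $m\ge m_\Lambda$,*

$$V_T(K,n,m,0)\le C_\Lambda\sqrt{KT\log K}.$$

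*For fixed K and finite $m\ge m_\Lambda$, this value is $\Theta(\sqrt T)$.*

*(c) If $n\ge3$, then $V_T(K,n,\infty,0)=o(T)$ for every fixed K if and only if $n\ge d$.*

Section 4 proves the lower bounds with independent, identically distributed utility vectors. Section 5 proves the upper bounds against adaptive environments.

### 3.2 The size of the threshold

Define the *total sensitivity* of the family by

$$\sigma(\mathcal F)=\sup\ \sum_k\sup_{0<v\le b}\pi_v(k),$$

where the outer supremum runs over finite lists of links and positive weights.

**Theorem 3.2 (List dimension and total sensitivity).** *For every $\Lambda$-regular family,*

$$\sigma(\mathcal F)\le d(\mathcal F)\le444\,\sigma(\mathcal F).\tag{3.2}$$

*Moreover, $d(\mathcal F)\le\dim\operatorname{span}\mathcal F$ and $\sigma(\mathcal F)\le2+3\log\Lambda$. For fixed b, the family of all $\Lambda$-regular links has $d=\Theta(\log\Lambda)$ as $\Lambda\to\infty$.*

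Section 6 proves (3.2), and Appendix B proves the remaining assertions.

**Interpreting the threshold.** The dimension equals one exactly when all links in the family have the same shape. This is the shared-shape requirement of Anonymous (2026). With selection, a failure of that requirement costs additional proposals, and polynomial inversion is no longer needed. For the full regular class, order $\log\Lambda$ proposals are necessary and sufficient for audit-free learning over arbitrarily many actions.

### 3.3 Two proposals

For families with little shape uncertainty, it suffices to keep the two independent proposals of Anonymous (2026) and change only the payoff. Write $\bar g=g/g'(0)$, and let

$$\rho(\mathcal F)=\sup_{g_1,g_2\in\mathcal F,\ 0<v\le b}\bar g_1(v)/\bar g_2(v).$$

**Theorem 3.3 (Delivering the majority winner).** *Let $\mathcal F$ be $\Lambda$-regular with $\rho(\mathcal F)<2$. There is a learner that draws two independent proposals from a common distribution, delivers the majority winner of finitely many labels, and has $\mathbb ER_T=O_{\mathcal F}(\sqrt{KT\log K})$. Its label cap depends only on $\mathcal F$. For the family*

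$$g(v)=2v+\beta(v^3-v/4),\qquad |v|\le\tfrac12,\quad|\beta|\le\tfrac32,\tag{3.3}$$

*three labels give $\mathbb ER_T\le43\sqrt{KT\log K}$.*

The first assertion covers every known regular link, including Bradley–Terry. Family (3.3) contains the cubic family of Anonymous (2026). With the same three labels and average payoff, their family at full radius has minimax regret $\Theta_K(T/\sqrt{B+1})$. Appendix C proves Theorem 3.3.

## 4 Lower bound: indistinguishable comparisons

We prove Theorem 3.1(a). As in Anonymous (2026), we hold the comparison law fixed and vary its numerical interpretation.

### 4.1 Populations that defeat every small slate

Since $n<d$, some links $g_1,\dots,g_{K_0}$ and weights with $\sum_k\alpha_k=1$ have no cover of size n. The distributions on subsets of size at most n form a compact simplex. Hence finitely many constraints $(v_j,U_j)$ in (3.1) are already infeasible.

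By the minimax theorem, there are a distribution $\mu$ on these constraints and $c_0\in(0,2]$ such that every S with $|S|\le n$ satisfies

$$\sum_k\alpha_kr_k(S)\ge c_0,\qquad r_k(S):=2\sum_j\mu_jg_k(v_j)\big[\mathbf 1\{k\in U_j\}-\mathbf 1\{S\cap U_j\ne\emptyset\}\big].\tag{4.1}$$

Actions beyond $K_0$ belong to no $U_j$, so (4.1) also holds when $K>K_0$.

World k has link $g_k$. In each round it draws $j\sim\mu$, gives utility $g_k(v_j)$ to the actions in $U_j$, and gives utility $-g_k(v_j)$ to the others. A label then has mean $\pm v_j$ if its pair crosses $U_j$, and mean zero otherwise. These means do not depend on k.

Couple the worlds through common draws of j, common labels and common learner randomization. Without audits, the slates coincide in all worlds. In world k, action k exceeds the best member of a fixed slate S by $r_k(S)$ in expectation. By (4.1), the $\alpha$-weighted average of the expected regrets is at least $c_0T$.

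### 4.2 Selected audits

Now use this population with probability $p\le1/2$ in each round, and set $u_t=0$ otherwise. Call a round of the first kind *active*.

In an inactive round all labels are fair. Given any transcript of at most m labels, the posterior probability of an active round is therefore at most $2^mp/(1-p)\le2^{m+1}p$. Consequently, the probability that some audit finds an active round is at most $2^{m+1}pB$.

Until that happens, the coupled slates coincide. Afterwards the weighted sum of the $r_k$ is at least $-2\ge c_0-4$. The weighted regret is thus at least $pT(c_0-2^{m+3}pB)$. Taking $p=c_02^{-m-4}/(B+1)$ proves part (a) with $c=c_0^2/32$. It also proves necessity in part (c).

### 4.3 The square-root baseline

Fix $g\in\mathcal F$ and a finite $m\ge1$, and put $v=b/(8\sqrt{mT})$. Consider the two constant utility vectors $\pm g(v)(1,-1,\dots,-1)$. Each label contributes KL divergence at most $4v^2$, so the two histories have total variation at most $1/4$.

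In every round, the probabilities of delivering the worse type in the two worlds sum to at least $3/4$. The average regret is therefore at least $3Tg(v)/4\ge3Tv/(4\Lambda)$. This is the lower bound in part (b).

## 5 Algorithms and upper bounds

### 5.1 Working links

Put $L=\Lambda^2$ and $y_t=u_t/(2g'(0))$, so that $y_t(i)-y_t(j)=\bar g(v_{ij})$. Regret in u is $2g'(0)\le2\Lambda$ times regret in y.

Let $\mathcal H$ be the Hilbert space of odd absolutely continuous functions on $[-b,b]$ with finite norm $\|h\|^2=\int_0^b(h')^2$. Point evaluations satisfy $|h(v)|\le\|h\|$. Let $\mathcal G$ be the closed convex hull of $\{\bar g:g\in\mathcal F\}$.

For $h\in\mathcal H$, put $\chi_h(v)=(h(v)-v)/v^2$, with $\chi_h(0)=0$. Every $h\in\mathcal G$ satisfies

$$\|h\|\le L,\qquad v/L\le h(v)\le Lv\quad(v\ge0),\qquad \chi_h\text{ is }(L/6)\text{-Lipschitz}.\tag{5.1}$$

For $h=\bar g$, the last property follows from $\chi_h(v)=\int_0^1(1-s)h''(sv)\,ds$. All three properties survive convex combinations and limits. In particular,

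$$|h(v)-\bar g(v)|\le L|v|^3/3\qquad(h\in\mathcal G).\tag{5.2}$$

Weighted lists from $\mathcal G$ also have covers of size d. For finite convex combinations, cover the list of all components and then merge indices. For limits, use compactness of the simplex of distributions on subsets. We fix a measurable choice of covers.

The learner keeps a distribution $\alpha_t$ on actions and a *working link* $h_{t,k}\in\mathcal G$ for each action. Let $\mathbb E_t$ condition on the past and on $u_t$.

**Lemma 5.1 (Updating weights and links).** *Suppose that in round t the learner draws $k_t$ uniformly from $[K]$ and observes a random continuous affine function $\ell_t$ on $\mathcal H$. Suppose that $\sup_{\mathcal G}|\ell_t|\le H$ and $\|\nabla\ell_t\|\le H$. Write $\Psi_t(k,h)=\mathbb E_t[\ell_t(h)\mid k_t=k]$. There is an update such that, for every fixed $h^*\in\mathcal G$,*

$$\mathbb E\max_k\sum_t\Psi_t(k,h^*)\le\mathbb E\sum_t\sum_k\alpha_t(k)\Psi_t(k,h_{t,k})+9LH\sqrt{KT\log K}.$$

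Appendix A proves this using exponential weights and projected gradient ascent. It therefore suffices to construct an estimable surrogate $\Psi_t$ with

$$\Psi_t(k,\bar g)\ge y_t(k)-\mathbb E_ty_t(A_t),\qquad \sum_k\alpha_t(k)\Psi_t(k,h_{t,k})\le0.\tag{5.3}$$

We now suppress t. An incorrect link need not turn comparison means into differences of utilities. For a pivot c, define the *defects* of a function f by

$$\Delta^c_{jl}(f)=f(v_{jc})-f(v_{lc})-f(v_{jl}).$$

They vanish when $f=\bar g$.

Order a finite set of indices as $j_1,j_2,\dots$ by nonincreasing utility. Put $U_s=\{j_1,\dots,j_s\}$ and $w_s=v_{j_sj_{s+1}}\ge0$. For any indices i and o,

$$f(v_{ic})-f(v_{oc})\le\sum_sf(w_s)\big[\mathbf 1\{i\in U_s\}-\mathbf 1\{o\in U_s\}\big]+\sum_{j,l}|\Delta^c_{jl}(f)|.\tag{5.4}$$

To see this, telescope $f(v_{j_sc})-f(v_{j_{s+1}c})=f(w_s)+\Delta^c_{j_sj_{s+1}}(f)$ between i and o.

### 5.2 Exact comparison probabilities

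We prove sufficiency in Theorem 3.1(c). Draw a cover S of size at most d for the links $h_k$ with weights $\alpha(k)$. Let c be its smallest index and o its highest-ranked member. Define

$$\psi(k,h)=h(v_{kc})-h(v_{oc})-\sum_{j,l\in[K]}\operatorname{sign}\big(\Delta^c_{jl}(h_k)\big)\,\Delta^c_{jl}(h).$$

Then $\psi(k,\bar g)=y(k)-y(o)$. Also, $o\in U_s$ exactly when S meets $U_s$. By (5.4) and (3.1),

$$\sum_k\alpha(k)\,\mathbb E\psi(k,h_k)\le\sum_s\Big[\sum_{k\in U_s}\alpha(k)h_k(w_s)-\mathbb P(S\cap U_s\ne\emptyset)\sum_k\alpha(k)h_k(w_s)\Big]\le0.$$

With probability $1-\gamma$, propose S and deliver a best member. This reveals the term $h(v_{oc})$. With probability $\gamma\le1/2$, draw $(j,l)$ uniformly and propose $\{c,j,l\}$. This reveals the $(j,l)$ defect term, and it reveals $h(v_{kc})$ when $j=l=k$.

Inverse-probability weighting gives an unbiased estimate of $\mathbb E\psi(k_t,\cdot)$ with $H=O_{K,\Lambda}(1/\gamma)$. Exploration costs at most $2\gamma T$. With $\gamma=T^{-1/4}/2$, Lemma 5.1 gives regret $O_{K,\Lambda}(T^{3/4})$.

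### 5.3 Selection from noisy labels

With a fixed cap, selection among actions whose gaps have size v gains only order $v^2$. Any error of order v in the average delivered utility would outweigh this gain. The following rule avoids such an error.

Let $N=\lceil10L^4\rceil$, and let r be a large odd integer, chosen below as a function of $\Lambda$. Take N *candidates*, each an action with a working link, and write $y_i$ and $h_i$ for candidate i. Candidates may repeat an action; a label between copies is a fair coin.

In a *challenge*, the challenger replaces the incumbent if the average of r fresh labels in its favor exceeds $r^{-1/4}$. Let $\eta$ be the replacement probability at zero gap. Hoeffding's inequality gives $\eta\le e^{-\sqrt r/2}$. Take r large enough that $d\eta\le1/(2N)$.

1. Draw a cover for $h_1,\dots,h_N$ with equal weights. List it as $c_1,\dots,c_d$, repeating entries if necessary.
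2. Independently of the cover, draw J and $J'$ independently from the distribution $\nu$ defined by
$$(1-\eta)^d\nu(i)+\sum_{j=1}^d\eta(1-\eta)^{d-j}\,\mathbb P(c_j=i)=\frac1N.\tag{5.5}$$
3. Make the majority winner of r labels between J and $J'$ the incumbent.
4. Let $c_1,\dots,c_d$ challenge in order, and return the final incumbent A.

The numbers $\nu(i)$ sum to one, and $\nu(i)\ge1/N-d\eta\ge1/(2N)$. Let o be the highest-ranked index among $J,J',c_1,\dots,c_d$.

**Lemma 5.2 (Gain and accuracy of selection).** *For fixed candidates and utilities,*

$$\mathbb Ey_A\ge\frac1N\sum_iy_i+\frac1{16LN^2}\sum_{i,j}v_{ij}^2,\tag{5.6}$$

$$\mathbb E[y_o-y_A]\le\zeta:=(d+1)L\big(2r^{-1/4}+e^{-\sqrt r/2}\big).\tag{5.7}$$

*Proof.* Let $s_r(v)$ be the mean of the majority sign of r labels with mean v. Then $s_r(v)\ge v$ for $v\ge0$. The first incumbent has mean utility

$$\sum_i\nu(i)y_i+\frac12\sum_{i,j}\nu(i)\nu(j)\,\bar g(v_{ij})s_r(v_{ij})\ \ge\ \sum_i\nu(i)y_i+\frac1{8LN^2}\sum_{i,j}v_{ij}^2.$$

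The replacement probability is nondecreasing in the challenger's advantage. A challenge of a by c therefore yields conditional mean utility at least $(1-\eta)y_a+\eta y_c$. Iterate this inequality and use (5.5) together with $(1-\eta)^d\ge1/2$. This gives (5.6).

For (5.7), consider one contest with label mean v. If $|v|\le2r^{-1/4}$, retaining the worse contestant costs at most $2Lr^{-1/4}$. Otherwise the worse contestant is retained with probability at most $e^{-\sqrt r/2}$, at a cost of at most L. The difference $y_o-y_A$ is at most the sum of these costs over the $d+1$ contests. ∎

### 5.4 A surplus at every scale

Take $N+1$ candidates indexed by $0,\dots,N$. Let $A_i$ be the result of the selection rule applied to all candidates except i. Put

$$\omega=\max_{j,l}|v_{jl}|,\qquad\delta=\frac1{32L^2N^3},\qquad\kappa=\frac{4L^3N(N+1)^3}{\delta}.$$

**Lemma 5.3 (Leave-one-out surplus).** *Suppose that $(N+1)L^2\zeta\le\delta/(16L^3N)$. For all utilities and all $h_0,\dots,h_N\in\mathcal G$,*

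$$X:=\sum_{i=0}^N\mathbb E\Big[h_i(v_{iA_i})-\kappa\sum_{j,l}\Delta^{A_i}_{jl}(h_i)^2\Big]\le-\frac{\omega^2}{32L^3N^2}.$$

*Proof.* **Case $\omega\le\delta$.** Discard the defect terms. By (5.2), $h_i(v_{iA_i})\le y_i-y_{A_i}+L\omega^3/3$. The differences between each $y_i$ and the mean of the other candidates sum to zero. A pair attaining $\omega$ survives in at least one leave-one-out list. Hence (5.6) gives

$$X\le\frac{(N+1)L\omega^3}{3}-\frac{\omega^2}{16LN^2}\le-\frac{\omega^2}{32LN^2}.$$

**Case $\omega>\delta$.** Order all $N+1$ candidates by utility. Let $o_i$ be the highest-ranked contestant when i is left out. Apply (5.4) to $h_i$, with $A_i$ as both the pivot and the second index. We use $|x|-\kappa x^2\le1/(4\kappa)$. Since $h_i\le L^2\bar g$ on $[0,b]$, we also have

$$\sum_sh_i(w_s)\big[\mathbf 1\{o_i\in U_s\}-\mathbf 1\{A_i\in U_s\}\big]\le L^2(y_{o_i}-y_{A_i}).$$

Together with (5.7), these inequalities give

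$$X\le\sum_sX_s+\frac{(N+1)^3}{4\kappa}+(N+1)L^2\zeta\le\sum_sX_s+\frac{\delta}{8L^3N},\tag{5.8}$$

where $X_s=\sum_ih_i(w_s)\,[\mathbb P(o_i\notin U_s)-\mathbf 1\{i\notin U_s\}]$.

Fix s with $w_s>0$ and write $U=U_s$. Let a and $a'$ be the sums of $h_i(w_s)$ over U and its complement, and let $Z=a+a'$. By (5.1), each $h_i(w_s)/Z$ is at most $\theta:=L^2/N\le1/2$. The event $o_i\notin U$ requires both the cover and the independent draw J to miss U.

If $i\in U$, then (3.1) bounds the cover's miss probability by $a'/(Z-h_i(w_s))\le(1+2\theta)a'/Z$. Therefore

$$\mathbb P(o_i\notin U)\le\frac{a'}Z\Big(1+2\theta-\frac{|U|-1}{2N}\Big).$$

If $i\notin U$, the cover misses U with probability at most $1-a/(Z-h_i(w_s))\le a'/Z$. Therefore

$$\mathbb P(o_i\notin U)\le\frac{a'}Z\Big(1-\frac{|U|}{2N}\Big).$$

Sum these bounds with weights $h_i(w_s)$. Since $a/Z\le|U|\theta$ and $N\ge10L^4$,

$$X_s\le a'\Big[\frac aZ\Big(2\theta+\frac1{2N}\Big)-\frac{|U|}{2N}\Big]\le a'|U|\Big[\frac{5L^4}{2N^2}-\frac1{2N}\Big]\le-\frac{w_s}{4LN}.$$

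The final bound also holds when $w_s=0$. Since $\sum_s\bar g(w_s)=\bar g(\omega)$, we have $\sum_sw_s\ge\omega/L^2$. Substitution in (5.8) gives $X\le-\omega/(8L^3N)$. This implies the claim because $\omega\le1$. ∎

### 5.5 A surrogate that finitely many labels can estimate

Let $\mathsf B_r$ be the degree-r Bernstein operator on $[-b,b]$, and define

$$\Pi h(v)=v+v^2\,\mathsf B_r\chi_h(v).$$

This is a polynomial of degree at most $r+2$. Its coefficients are continuous affine functions of h. The Lipschitz bound in (5.1) gives

$$|\Pi h(v)-h(v)|\le\varepsilon v^2,\qquad\varepsilon:=L/\sqrt r\qquad(h\in\mathcal G).$$

Take $r\ge L^2$, so that $\varepsilon\le1$. Together with (5.2), this gives

$$|\Delta^c_{jl}(h)|\le L,\qquad|\Delta^c_{jl}(\Pi h)-\Delta^c_{jl}(h)|\le3\varepsilon\omega^2.\tag{5.9}$$

Let candidate 0 be the comparator action k, with its current working link $h_0$. Draw candidates $1,\dots,N$ independently from $\alpha$, and select A from them. With $\beta=\varepsilon[1+3\kappa(N+1)^2(L+3)]$, define

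$$\psi(h)=\Pi h(v_{0A})+\sum_{j,l=0}^N\Big[\beta v_{jl}^2-\kappa\,\Delta^A_{jl}(\Pi h_0)\,\Delta^A_{jl}(\Pi h)\Big],\qquad\Psi(k,h)=\mathbb E\psi(h).\tag{5.10}$$

We verify the two conditions in (5.3).

**The true link.** The defects of $\bar g$ vanish. By (5.9), each defect product in $\psi(\bar g)$ has absolute value at most $3(L+3)\varepsilon\omega^2$. Also $\Pi\bar g(v_{0A})\ge y_0-y_A-\varepsilon\omega^2$ and $\sum_{j,l}v_{jl}^2\ge\omega^2$. The choice of $\beta$ gives $\psi(\bar g)\ge y_0-y_A$.

**The working links.** By (5.9), $\Delta^A_{jl}(\Pi h_0)^2\ge\Delta^A_{jl}(h_0)^2-6L\varepsilon\omega^2$. Hence

$$\psi(h_0)\le h_0(v_{0A})-\kappa\sum_{j,l}\Delta^A_{jl}(h_0)^2+\varepsilon'\omega^2,\qquad\varepsilon':=\varepsilon+(N+1)^2(6\kappa L\varepsilon+\beta).$$

Averaging over $k\sim\alpha$ makes all $N+1$ candidates independent and identically distributed. Each can therefore take the role of candidate 0. Lemma 5.3 yields

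$$\sum_k\alpha(k)\Psi(k,h_k)\le\Big(\varepsilon'-\frac1{32L^3N^2(N+1)}\Big)\mathbb E\omega^2.$$

The constants N, $\delta$ and $\kappa$ do not depend on r, and Theorem 3.2 bounds d in terms of $\Lambda$. The quantities $\eta$, $\zeta$ and $\varepsilon'$ tend to zero as r grows. Some r depending only on $\Lambda$ thus meets all preceding requirements and makes the last display nonpositive.

**Estimation.** Write (5.10) as $\sum_{j,l}\psi_{jl}(h)$, assigning its first term to $(j,l)=(0,0)$. Each $\psi_{jl}(h)$ is a polynomial in $v_{jA}$, $v_{lA}$ and $v_{jl}$, of degree at most $2r+4$ in each variable. Replacing every monomial by a product of distinct fresh labels gives an unbiased estimate $\widehat\psi_{jl}(h)$ that is affine in h.

> **Algorithm 1: Learning with $d+4$ proposals and no audits.** In each round:
>
> 1. Draw $I_1,\dots,I_N$ independently from $\alpha_t$. Draw $I_0=k_t$ uniformly from $[K]$. Give candidate i the link $h_{t,I_i}$.
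> 2. Draw $c_1,\dots,c_d,J,J'$ for candidates $1,\dots,N$ as in Section 5.3. Independently draw $(j,l)$ uniformly from $\{0,\dots,N\}^2$.
> 3. Propose the actions indexed by $c_1,\dots,c_d,J,J',j,l$.
> 4. Run the contests to obtain A. Collect fresh labels on the triangle $(j,l,A)$, and deliver $I_A$.
> 5. Apply the update of Lemma 5.1 to $\ell_t=(N+1)^2\widehat\psi_{jl}$.

Only the actions in step 3 are proposed or compared. The algorithm uses at most $(d+1)r+6r+12$ labels per round. Since $b\ge1/\Lambda$, the polynomial coefficients, and hence H, are bounded in terms of $\Lambda$ alone. Lemma 5.1 with $h^*=\bar g$ and (5.3) give

$$\mathbb ER_T\le18\Lambda LH\sqrt{KT\log K}.$$

This completes the proof of Theorem 3.1. ∎

## 6 Constructing small covers

We prove (3.2). Applying (3.1) to singletons and summing gives $\sigma\le d$.

For the converse, independent sampling is not enough. A cover must almost always meet a set U with $\pi_v(U)$ close to one, while its size stays bounded on every path. We sample in phases and use the definition of $\sigma$ to bound their combined size.

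Fix links and weights. Take any finite list of indices $k_i$, numbers $\beta_i>0$ and points $v_i$, and put $Y(v)=\sum_i\beta_i\pi_v(k_i)$. Applying the definition of $\sigma$ to the links $g_{k_i}$ with weights $\beta_i\alpha_{k_i}$ gives

$$\sum_i\frac{\beta_i\pi_{v_i}(k_i)}{Y(v_i)}\le\sigma.\tag{6.1}$$

### 6.1 Sampling in phases

At phase $p=0,1,\dots$, let $Y_p$ be the sum Y over samples from earlier phases. Define the active set

$$D_p=\{v\in(0,b]:Y_p(v)\le2^{-p}\}.$$

These sets decrease, and $D_0=(0,b]$. Stop when $D_p$ is empty, leaving $Y_p$ constant thereafter. Otherwise put

$$M_p(k)=\sup_{v\in D_p}\pi_v(k),\qquad s_p=\sum_kM_p(k)\ge1,\qquad q_p=\lceil3s_p\rceil\le4s_p.$$

A *raw batch* consists of $q_p$ independent indices drawn from $M_p/s_p$. Give each sample $k_i$ the weight $\beta_i=2^{-p}/M_p(k_i)$. Also give it a witness $v_i\in D_p$, determined by $k_i$ and the earlier phases, such that $\pi_{v_i}(k_i)\ge M_p(k_i)/2$.

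For every fixed v and every set E of indices, a raw batch satisfies

$$\mathbb E\sum_{i:\,k_i\in E}\beta_i\pi_v(k_i)=\frac{q_p}{s_p}\,2^{-p}\pi_v(E)\le4\cdot2^{-p}\pi_v(E).\tag{6.2}$$

Let $p(i)$ be the phase of sample i, and define the potential

$$\Phi_p=\sum_{i:\,p(i)<p}2^{p(i)}Y_p(v_i).$$

A new sample contributes at most 1 through $Y_p$, at most 1 through its own weight, and at most 4 in expectation through the rest of its batch. Equation (6.2) also controls the increase at old witnesses. A raw batch therefore increases the potential in expectation by at most

$$6q_p+4\sum_{j<p}2^{j-p}q_j.$$

The increase is nonnegative. We draw the batch conditioned on its increase being at most twice this bound. By Markov's inequality, the conditioning event has probability at least $1/2$. Conditioning thus at most doubles the expectation of any nonnegative function of the batch.

### 6.2 The size bound

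Let q be the total number of samples after any completed phase, and let $\Phi$ be the potential at that time. Summing the permitted increases gives $\Phi\le20q$. Every sample has $\beta_i\pi_{v_i}(k_i)\ge2^{-p(i)}/2$. By (6.1) and the Cauchy–Schwarz inequality,

$$\sigma\ge\sum_i\frac1{2\cdot2^{p(i)}Y(v_i)}\ge\frac{q^2}{2\Phi}\ge\frac q{40}.$$

Appendix B shows that $\sigma$ is finite. The procedure therefore stops, and its sampled set $S'$ has size at most $40\sigma$ on every path.

### 6.3 The miss probability

Fix v and U, and put $e=1-\pi_v(U)$. If $e=0$, then U contains every index and there is nothing to prove.

Suppose that $0<e\le1/2$. While $v\in D_p$, a raw batch misses U with probability at most $(1-1/(2s_p))^{3s_p}<1/4$. The conditioned batch misses U with probability at most $1/2$. Hence

$$\mathbb P(S'\cap U=\emptyset,\ v\in D_p)\le2^{-p-1}.$$

If $S'$ misses U and $v\notin D_p$, then $\sum_{i:k_i\notin U}\beta_i\pi_v(k_i)>2^{-p}$. By (6.2) and the conditioning bound, this sum over all phases has mean at most $16e$. Markov's inequality gives

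$$\mathbb P(S'\cap U=\emptyset)\le2^{-p-1}+16\cdot2^pe.$$

Choosing p with $2^p\le e^{-1/2}<2^{p+1}$ bounds this by $17\sqrt e$. Phase zero alone bounds it by $1/2$. The union of eleven independent copies of $S'$ therefore misses U with probability at most $(17\sqrt e)^22^{-9}\le e$.

Finally, add one raw batch from phase zero, which has size at most $4\sigma$. When $\pi_v(U)\le1/2$, it misses U with probability at most $\exp(-3\pi_v(U))\le1-\pi_v(U)$. The resulting union satisfies (3.1) for all v and U, and its size is at most $444\sigma$. ∎

## 7 Related work and conclusion

Anonymous (2026) is the closest work and supplies the question. It classifies link families under average payoff and determines audit costs for regular shape uncertainty. Our payoff is different, so the two classifications are consistent. Crediting the chosen or better proposal goes back to choice-based and weak regret in dueling bandits (Ailon et al., 2014; Yue et al., 2012).

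Bhaskara et al. (2023) and Di Gregorio et al. (2026) show that comparing before acting improves regret when numerical losses are later observed. The latter identify the variance-sized gain of a noisy probe, which also underlies (5.6). Guan (2026) determines probing rates for several feedback types. With noiseless winner labels alone, regret there is linear whenever the slate is smaller than the action set. Our theorem shows that a noisy regular judge can support square-root regret with a slate size independent of K, even when its link is unknown.

Stable lotteries and test-time alignment give n proposals a win rate of $n/(n+1)$ against any single action (Cheng et al., 2020; Cai & Zheng, 2026). We borrow their device of treating the comparator as one more independent candidate. Their guarantee concerns win rates, whereas ours concerns numerical utility. Gölz et al. (2025) quantify the numerical loss of a single output under Bradley–Terry feedback. The outer structure of our algorithm follows the reduction from approachability to no-regret learning (Blackwell, 1956; Abernethy et al., 2011).

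Condition (3.1) describes exact simulation of the channel $v\mapsto\pi_v$ with shared randomness and d messages. The bound by linear dimension is known in that setting (see Frenkel, 2022). For one channel, the sum defining $\sigma$ is the sum of Shtarkov (1987). It controls approximate simulation through rejection sampling (Cao et al., 2022), but exact simulation can cost arbitrarily more (Cubitt et al., 2011). Its supremum over weights is the total sensitivity of Langberg & Schulman (2010). Inequality (3.2) shows that this supremum controls exact simulation up to a constant factor.

For regular links, total sensitivity therefore measures the number of proposals that can replace calibration. Several questions remain open:

- With a finite label cap, Theorem 3.1 leaves $d\le n\le d+3$ undecided in general.
- With exact probabilities, it does not classify $n=2$.
- The constants $m_\Lambda$ and $C_\Lambda$ produced by our proof are very large, and we make no claim about computational cost or empirical performance.
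- Below the threshold, we have not determined the optimal dependence on the audit budget.

## A The update for weights and links

We prove Lemma 5.1. If $T<K\log K$, the trivial bound $2HT$ suffices. Assume that $T\ge K\log K$, and put

$$\lambda=\frac1H\sqrt{\frac{\log K}{KT}},\qquad\lambda'=\frac LH\sqrt{\frac KT}.$$

Start with uniform weights and arbitrary working links. After round t, multiply the weight of $k_t$ by $\exp(\lambda K\ell_t(h_{t,k_t}))$ and renormalize. Replace $h_{t,k_t}$ by the projection of $h_{t,k_t}+\lambda'\nabla\ell_t$ onto $\mathcal G$. Define

$$G_t(k)=K\mathbf 1\{k_t=k\}\,\ell_t(h_{t,k}),\qquad G^*_t(k)=K\mathbf 1\{k_t=k\}\,\ell_t(h^*).$$

Both have conditional second moment at most $KH^2$. Their products with $\lambda$ lie in $[-1,1]$, where $\exp(x)\le1+x+x^2$.

**Weights.** The exponential-weights potential gives, on every path,

$$\max_k\sum_tG_t(k)\le\sum_t\langle\alpha_t,G_t\rangle+\frac{\log K}\lambda+\lambda\sum_t\langle\alpha_t,G_t^2\rangle.$$

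The last two terms have total expectation at most $2H\sqrt{KT\log K}$. Also $\mathbb E_tG_t(k)=\Psi_t(k,h_{t,k})$.

**Links.** Let $T_k$ count the rounds with $k_t=k$. The set $\mathcal G$ has diameter at most $2L$. Telescoping squared distances, as in Zinkevich (2003), gives

$$\sum_t[G_t^*(k)-G_t(k)]\le K\Big(\frac{2L^2}{\lambda'}+\frac{\lambda'H^2T_k}2\Big).$$

Moreover, $\mathbb E\max_kT_k\le\log\sum_k\mathbb E\exp(T_k)\le\log K+2T/K\le3T/K$. The expected maximum of the left side is therefore at most $3.5LH\sqrt{KT}$.

**The hindsight comparator.** The quadratic bound on the exponential gives

$$\mathbb E_t\exp\{\lambda[\Psi_t(k,h^*)-G^*_t(k)]\}\le\exp(\lambda^2KH^2).$$

Iterating over rounds and summing over actions yields

$$\mathbb E\max_k\sum_t[\Psi_t(k,h^*)-G_t^*(k)]\le\frac{\log K}\lambda+\lambda KH^2T=2H\sqrt{KT\log K}.$$

Adding the three bounds proves the lemma. ∎

## B Dimension bounds for link families

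We complete the proof of Theorem 3.2. Write $z_k=\alpha_kg_k$ and $Z=\sum_kz_k$.

### B.1 Linear dimension

The polyhedron $\{\beta\ge0:\sum_k\beta_kz_k=Z\}$ is bounded because $z_k(b)>0$. It contains the all-ones vector, and each vertex has at most $\dim\operatorname{span}\mathcal F$ nonzero coordinates. Express the all-ones vector as the mean of a random vertex $\beta$, and let S be its support. Then

$$\sum_{k\in U}z_k(v)=\mathbb E\sum_{k\in U}\beta_kz_k(v)\le\mathbb P(S\cap U\ne\emptyset)\,Z(v).$$

Thus S is a cover.

### B.2 A logarithmic upper bound

Put $v_0=1/\Lambda$, and let a be the probability vector proportional to $(z_k'(0))_k$. For $0<v\le v_0$, (5.1) gives $|\bar g(v)-v|\le v/6$. Hence $\pi_v(k)\le7a_k/5$ on this interval. For $v\ge v_0$, monotonicity of Z and $z_k$ gives

$$\pi_v(k)\le\pi_{v_0}(k)+\int_{v_0}^b\frac{z_k'(s)}{Z(s)}\,ds.$$

Summing over k yields

$$\sum_k\sup_v\pi_v(k)\le\frac75+\log\frac{Z(b)}{Z(v_0)}\le2+3\log\Lambda.$$

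The last step uses $g(b)\le\Lambda$ and $g(v_0)\ge\Lambda^{-2}$.

### B.3 A logarithmic lower bound

Fix $q\ge1$. Put $t_k=b\,16^{-k}$ and $s(v)=(v^2+t_{q+1}^2)^{1/2}$. For $1\le k\le q$, define

$$\phi_k(v)=\Big(\sqrt{s(v)/t_k}+\sqrt{t_k/s(v)}\Big)^{-1},\qquad z_k(v)=v\,\phi_k(v).$$

These functions are smooth, and each $z_k$ is odd. Since $|v\phi_k'/\phi_k|\le1/2$, we have $\phi_k/2\le z_k'\le3\phi_k/2$.

On $[-b,b]$, both $s(v)$ and $t_k$ lie in $[b16^{-q-1},2b]$. Thus $1/\phi_k$ and the first three derivatives of $z_k$ are at most exponential in q. It follows that $g_k=z_k/z_k(b)$ is $C_b^q$-regular for a constant $C_b$.

For each k, choose $v\in(0,b)$ with $s(v)=t_k$. At this point $\phi_k=1/2$, while $\phi_l\le4^{-|k-l|}$ for $l\ne k$. Hence

$$\pi_v(k)\ge\frac{1/2}{1/2+2/3}=\frac37.$$

The full $\Lambda$-regular class therefore has $\sigma\ge3q/7$ whenever $C_b^q\le\Lambda$. Together with (3.2) and Appendix B.2, this gives $d=\Theta(\log\Lambda)$. ∎

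## C Two independent proposals

We prove Theorem 3.3. Recall that $s_r(v)$ is the mean majority sign of r labels with mean v.

### C.1 A sufficient polynomial inequality

Suppose that a polynomial P and an odd integer r satisfy, for every $g\in\mathcal F$ and $|v|\le b$,

$$\bar g(v)\le P(v),\qquad P(v)+P(-v)\le\bar g(v)s_r(v).\tag{C.1}$$

Draw I and J independently from $q_t$, and deliver the majority winner A. Then

$$y_t(k)-\mathbb E_ty_t(A)=\mathbb E_t\bar g(v_{kJ})-\tfrac12\mathbb E_t[\bar g(v_{IJ})s_r(v_{IJ})]\le\mathbb E_tP(v_{kJ})-\mathbb E_tP(v_{IJ}).$$

Products of labels give an unbiased estimate D of $P(v_{IJ})$. It satisfies $|D|\le H$, where H is the sum of the absolute coefficients of P.

We use the implicit-exploration bound of Neu (2015), in the form proved by Anonymous (2026, Lemma C.2 and Appendix J.4). Suppose a bandit learner draws $I\sim q_t$ and observes a loss in $[0,1]$ with conditional mean $\mu_t(I)$, where $\mu_t$ may depend on the past and on $q_t$. Then exponential weights with implicit exploration achieves

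$$\mathbb E\max_k\sum_t[\langle q_t,\mu_t\rangle-\mu_t(k)]\le3\sqrt{KT\log K}.$$

Applying this to the loss $(1-D/H)/2$ gives

$$\mathbb ER_T\le12\,g'(0)H\sqrt{KT\log K}.\tag{C.2}$$

The majority vote and D may use the same labels.

### C.2 Families with shape ratio below two

Write $\rho=\rho(\mathcal F)\in[1,2)$. The function $\chi=\sup_g\chi_{\bar g}$ is Lipschitz. By the Weierstrass theorem, there is a polynomial Q with

$$\chi\le Q\le\chi+\frac{2-\rho}{4L}.$$

Put $P(v)=v+v^2Q(v)$. The first inequality in (C.1) holds by construction. Both sides of the second are even, so it suffices to consider $v\ge0$. By oddness of the links, (5.1) and (5.2),

$$P(v)+P(-v)\le\sup_{f\in\mathcal F}\bar f(v)-\inf_{f\in\mathcal F}\bar f(v)+\frac{(2-\rho)v^2}{2L}\le\bar g(v)\Big[\min\Big\{\rho-1,\frac{L^2v^2}3\Big\}+\Big(1-\frac\rho2\Big)v\Big].$$

For $v\le L^{-2}$, the bracket is at most $v\le s_r(v)$. For larger v, it is at most $\rho/2<1$. Choosing r with $s_r(L^{-2})\ge\rho/2$ establishes (C.1).

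### C.3 The cubic family

For (3.3), we have $g'(0)\le19/8$ and $\bar g(v)=v+cv^3$ with $-12/19\le c\le12/13$. Take

$$P(v)=v+v^2/2,\qquad D=W_1+W_1W_2/2,\qquad r=3,$$

where $W_1,W_2,W_3$ are the three labels. On $|v|\le1/2$, we have $|cv^3|\le v^2/2$, so $\bar g\le P$. Since $s_3(v)=(3v-v^3)/2$,

$$\bar g(v)s_3(v)=v^2(1+cv^2)\,\frac{3-v^2}2\ge\frac{16}{19}\cdot\frac{11}8\,v^2\ge v^2=P(v)+P(-v).$$

Thus (C.1) holds with $H=3/2$, and (C.2) gives $\mathbb ER_T\le43\sqrt{KT\log K}$. ∎
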